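# The Lag–Distortion Tradeoff for Reconstructing a Poisson Counting Process through a Lightly Loaded Queue

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monitor that may finalize its record after a delay can reconstruct a counting process more accurately than one that works in real time. We determine the size of this gain at light load. A Poisson process is sampled, and the counts are sent without time stamps through an exponential first-in-first-out queue. The sampler receives instantaneous acknowledgements and may share a random seed with the monitor. Let $\rho$ be the ratio of the event rate to the service rate, and let $L$ be the permitted lag in mean service times. The policies of Wang, Chen and Ephremides have average distortion at least $\rho$. We show that the least distortion over all causal samplers and all interpolation rules is $\rho e^{-(1+o(1))G}$, where

$$G=\inf_{m\ge1}\Big\{(m-1)\ln\Big(1+\frac{\gamma_m}{\rho}\Big)+\gamma_mL\Big\},\qquad \gamma_m=\frac{m^m}{(m+1)^{m+1}}.$$

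This holds as $\rho\to0$ and $L\to\infty$, provided that $\rho^2L$ tends to $0$ or to $\infty$. Without that proviso, the exponent is determined within a factor of two. The distortion first falls exponentially in $L$. Bursts of events then slow the decay to a stretched exponential, and it finally levels off at $\exp(-(1+o(1))/(e\rho))$.

## I. Introduction

Many sensors in the Internet of Things count events and report the total over a link with random delay. Some applications need the current total at once. Others need an accurate history and can wait for it. This paper asks how much accuracy a given wait can buy.

Wang, Chen and Ephremides [1] studied the mean absolute reconstruction error for a Poisson process of rate $\lambda$ and an exponential server of rate $\mu$. They computed it for uniform, threshold-based and zero-wait sampling. All three values are at least $\rho=\lambda/\mu$. They also proposed interpolation, in which the monitor revises its past estimates after a new packet arrives, and they gave a lower bound for it under uniform sampling. In their analysis, interpolation repairs the error due to sampling but leaves the error due to transmission. The limit of interpolation when the sampler is also optimized was not addressed.

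Two lines of work bear on this limit. The first concerns the source. Optimal sampling for real-time estimation is known for the Wiener process with random delay [2] and for a class of continuous Markov processes under a rate constraint [3]. Compression of Poisson paths goes back to Rubin [4]. These works do not treat interpolation through a queue under a deadline.

The second line regards the queue as a channel. Its departure times can carry $\mu/e$ nats per unit time, with or without feedback [5]. Arıkan [6] found its random-coding and sphere-packing exponents. They agree with those of the ideal Poisson channel, whose reliability with feedback was determined by Lapidoth [7]. Rényi information radii under a packet budget were obtained recently in [8]. Closest to our question is Merhav [9], who considered $m$ real parameters, all available at the start, sent over a discrete memoryless channel without feedback. He bounded the exponent of their mean error in terms of Gallager's function at $1/m$, with a gap to his achievable exponent for each fixed $m$. This is the role that $\gamma_m$ plays below.

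For a counting process, the number of parameters is random. They arrive while earlier ones are being transmitted, and each has its own deadline. Our contributions are as follows.

*1) A lower bound for every scheme.* For all $\rho\le1$ and all $L$, the distortion is at least $c\rho e^{-G}/(G+2)^9$, with $c>0$ an absolute constant. The bound accounts for information in both the departure times and the reported counts.

*2) A scheme for all burst sizes at once.* Using acknowledgements and a shared seed, we construct one error-free timing code that is nearly optimal for every $m$. We combine it with a rule that always refines the least-described event.

*3) The light-load tradeoff.* As $\rho\to0$ and $L\to\infty$, the two exponents agree when $\rho^2L\to0$ or $\rho^2L\to\infty$. This gives the four regimes in Table I.

Section II states the model. Sections III and IV prove the lower and upper bounds, Section V compares them, and Section VI concludes.

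## II. System Model

We measure time in mean service times. Thus $N(t)$ is a Poisson process of rate $\rho$ with event times $s_1<s_2<\cdots$. The service times are independent exponential variables of mean one, independent of $N$. The queue is first-in-first-out and initially empty.

As in [1], a packet generated at time $t$ contains the integer $N(t)$ and nothing else. This restriction matters, since one exact real-valued time stamp could carry unlimited information.

**Definition 1.** A *scheme with lag $L\in[0,\infty)$* consists of a sampler and a monitor. They share a clock and a random seed that is independent of the source and the server.

- The sampler's actions up to time $t$ are determined by the seed, the path of $N$ up to $t$, and the departures up to $t$. It generates finitely many packets in each bounded interval.
- The monitor's real-valued estimate $\hat N(t)$ is determined by the seed and by the reception times and contents of the packets received up to time $t+L$.

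The feedback allowed here is that used by the zero-wait policy of [1]. As in [1], there is no charge for sampling.

**Definition 2.** The *average distortion* of a scheme is

$$\Theta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|N(t)-\hat N(t)|\,dt.$$

Its infimum over schemes with lag $L$ is $\Theta^*=\Theta^*(\rho,L)$.

For integers $m\ge1$, put

$$f(m)=(m-1)\ln(1+\gamma_m/\rho)+\gamma_mL,\qquad G=G(\rho,L)=\inf_m f(m).$$

The sequence $\gamma_m=m^m/(m+1)^{m+1}$ is decreasing and satisfies

$$\max\Big\{\frac14,\ \frac{m}{e(m+1)}\Big\}\le m\gamma_m\le\frac1e. \tag{1}$$

Taking $m=1$ and $m\to\infty$ gives $G\le\min\{L/4,\ 1/(e\rho)\}$.

**Table I. The optimal distortion as $\rho\to0$ (Theorem 3)**

| Lag | $\ln(\rho/\Theta^*)$ is asymptotic to |
|---|---|
| $1\ll L\ll\ln(1/\rho)$ | $L/4$ |
| $L\sim\ell\ln(1/\rho)$, fixed $\ell>0$ | $\ln(1/\rho)\,\min_m(m-1+\ell\gamma_m)$ |
| $\ln(1/\rho)\ll L\ll\rho^{-2}$ | $\sqrt{(2/e)\,L\ln(1/(\rho^2L))}$ |
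| $L\gg\rho^{-2}$ | $1/(e\rho)$ |

## III. The Lower Bound of the Average Distortion

We first bound the error in a window that contains $k$ events. We then choose the window length and $k$.

### A. The Distortion in One Window

**Lemma 1.** Fix $N(t_0)$, and condition on exactly $k\ge1$ events in $(t_0,t_0+\tau]$. For a fixed measurable function $\varphi$, let

$$d=\frac4\tau\int_{t_0}^{t_0+\tau}|N(t)-\varphi(t)|\,dt,\qquad d_\delta=\max(d,\delta),$$

where $0<\delta<1$. Then $\mathbb E[d_\delta^{-k}]\le(1+\ln(1/\delta))^k$.

*Proof.* The ordered event times have density $k!/\tau^k$. The $L^1$ distance between two paths equals the $\ell^1$ distance between their vectors of ordered event times. Hence, if $\{d\le u\}$ is nonempty, it lies in an $\ell^1$ ball of radius $u\tau/2$ about any of its points. This ball has volume $(u\tau)^k/k!$, so $\Pr\{d\le u\}\le u^k$. Therefore

$$\mathbb E[d_\delta^{-k}]\le\int_0^{\delta^{-k}}\min(1,1/w)\,dw=1+k\ln\frac1\delta\le\Big(1+\ln\frac1\delta\Big)^k. \qquad\blacksquare$$

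**Lemma 2.** Let $\psi(z)=e^{-z}/(16(z+2))$. For all $\tau>0$ and $a\in(0,1)$,

$$\Theta^*\ge\sum_{k\ge1}\Pr\{N(\tau)=k\}\,\psi(z_k),\qquad z_k=\frac{\gamma_k(\tau+L)}{1-a}+\Big(1+\frac{\rho L}{k}\Big)\ln\frac1a. \tag{2}$$

*Proof.* Fix a scheme and a window $(t_0,t_0+\tau]$. Condition on the following:

- the seed, and the source path and departures up to $t_0$;
- the number $k$ of events in the window;
- all increments of $N$ after the window.

Let $l$ be the number of events in $(t_0+\tau,t_0+\tau+L]$. Since the sampler is causal, the vector $X$ of event times in the window still has the law used in Lemma 1.

Suppose that $n$ packets depart in $(t_0,t_0+\tau+L]$. Let $v_i$ be the positive part of the difference between the $i$th packet's content and $N(t_0)$, and put $v_0=0$. Then $v_0\le v_1\le\dots\le v_n\le k+l$. Let $Y$ consist of these departure times and marks. The packets already queued at $t_0$ leave first, and the conditioning fixes their contents. Hence $Y$ determines $\hat N$ on the window.

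Given $X$, departures have intensity one while the server is busy and zero otherwise. The likelihood formula for point processes [10, Ch. 7] gives the density

$$p(Y|X)=e^{-B}\chi$$

with respect to Lebesgue measure on ordered times and counting measure on marks. Here $B=B(X,Y)$ is the busy time in $(t_0,t_0+\tau+L]$. The indicator $\chi=\chi(X,Y)$ records that the departures and marks are consistent with the sampler's rule.

Put $\nu=k/(k+1)$, so that $\nu^{k+1}=k\gamma_k$. We introduce two more probability densities:

$$\tilde p(Y|X)=\nu^ne^{-\nu B}\chi,\qquad \pi(Y)=\nu^{(k+1)n}a^{v_n}\exp\Big(-\frac{k\gamma_k(\tau+L)}{1-a}\Big).$$

The first describes the same sampler with the server slowed to rate $\nu$. The second describes a Poisson process of rate $k\gamma_k/(1-a)$ whose marks have independent increments with probabilities $(1-a)a^j$, $j\ge0$. It does not depend on $X$.

In the product $\tilde p^{1+1/k}\pi^{-1/k}$ the powers of $\nu$ cancel, and $\nu(1+1/k)=1$. Thus

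$$\tilde p^{1+1/k}\pi^{-1/k}\le e^zp,\qquad z=\frac{\gamma_k(\tau+L)}{1-a}+\Big(1+\frac lk\Big)\ln\frac1a. \tag{3}$$

Define $d$ as in Lemma 1 with $\varphi=\hat N$. We apply Hölder's inequality, in the manner of Arıkan's guessing bound [11]. Integrating over $Y$ and the law of $X$,

$$1=\int\tilde p\le\Big(\int\tilde p^{1+1/k}\pi^{-1/k}d_\delta\Big)^{\frac k{k+1}}\Big(\int\pi\,d_\delta^{-k}\Big)^{\frac1{k+1}}.$$

Use (3) in the first factor and Lemma 1, for each fixed $Y$, in the second. Since $d\ge d_\delta-\delta$, we obtain

$$\mathbb Ed\ge\frac{e^{-z}}{1+\ln(1/\delta)}-\delta.$$

Take $\delta=e^{-2z-3}$. As $e^{z+3}\ge4z+8$, this gives $\mathbb Ed\ge e^{-z}/(4z+8)$. The conditional distortion per unit time in the window is therefore at least $\psi(z)$.

The function $\psi$ is convex, and $l$ is independent of $k$ with mean $\rho L$. Averaging over the conditioning, and then over consecutive windows, proves (2). $\blacksquare$

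### B. The Choice of the Window

**Theorem 1.** There is an absolute constant $c>0$ such that, for all $0<\rho\le1$ and $L\ge0$,

$$\Theta^*\ge c\,\rho^2e^{-1/(e\rho)}\qquad\text{and}\qquad\Theta^*\ge\frac{c\,\rho\,e^{-G}}{(G+2)^9}. \tag{4}$$

*Proof.* In (2), take $\tau=m/\rho$ and $a=\rho/(1+\rho)$. Keep the terms $k\ge m$, for which $z_k\le z_m$. As $m\to\infty$, their total probability tends to $1/2$, and

$$z_m\to\frac1{e\rho}+\frac1e+\ln\Big(1+\frac1\rho\Big).$$

This proves the first inequality.

For the second, choose $m$ with $f(m)\le G+1$.

*Case 1: $m>\rho^{-2}$.* By (1) and $\ln(1+x)\ge x-x^2/2$,

$$f(m)\ge\frac1{e\rho}-\frac2{em\rho}-\frac1{2e^2m\rho^2}\ge\frac1{e\rho}-2.$$

Thus $1/(e\rho)\le G+3$, and the first inequality implies the second after a change of constant.

*Case 2: $m\le\rho^{-2}$.* Here $\gamma_m/\rho\ge1/(4\sqrt m)$. Hence $G+1\ge(m-1)/(8\sqrt m)$, and so $\sqrt m\le8G+9$. Take

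$$\tau=\frac m{\rho+\gamma_m},\qquad a=\frac1{G+2}.$$

Since $x/(1+x)\le\min\{1,\ln(1+x)\}$, we have $\gamma_m(\tau+L)\le f(m)+1\le G+2$. Also,

$$\rho L/m\le4\rho\gamma_mL\le4\rho(G+1)<6.$$

It follows that

$$z_m\le\gamma_m(\tau+L)+2+7\ln(G+2),\qquad z_m+2\le10(G+2).$$

Finally, $m!\le e\,m^{m+1/2}e^{-m}$ gives

$$\Pr\{N(\tau)=m\}\,e^{-\gamma_m(\tau+L)}=\frac{m^me^{-m}}{m!}\,\frac{\rho}{\rho+\gamma_m}\,e^{-f(m)}\ge\frac{\rho\,e^{-G-1}}{2e\sqrt m}.$$

The term $k=m$ of (2) now proves the second inequality. $\blacksquare$

The two parts of $f(m)$ express a tradeoff. The first is the price, in probability, of an event having $m-1$ companions. The second is the precision that the lag can provide when $m$ events share the queue.

## IV. Sampling and Reconstruction with Interpolation

We turn the queue into a sequence of error-free transmissions of random duration, and then schedule the events over them. Combining a variable-length feedback code with a queue to meet a fixed deadline follows Sahai [12]. The scheduling rule is the classical foreground–background discipline [13].

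### A. The Frame Code

**Lemma 3.** For every $\varepsilon\in(0,1)$ there are an integer $M\ge2$ and a protocol, called a *frame*, with the following properties.

1. It starts from an empty queue by sampling immediately. It ends at a departure that leaves the queue empty.
2. From the departure times and the seed, the monitor recognizes the end of the frame and recovers any one of $M$ messages without error.
3. For every message, the duration $\zeta$ satisfies $\zeta\ge1$ and

$$\mathbb E\,e^{\theta_m\zeta}\le M^{1/m}\quad\text{for all }m\ge1,\qquad\theta_m=(1-\varepsilon)\gamma_m. \tag{5}$$

The expectation is over the service times and a fresh part of the seed.

The proof is in Appendix A. We need one code for all $m$ because, when a burst begins, the sampler does not know how large it will become.

### B. The Interpolation Algorithm

Run frames consecutively, with boundaries $0=T_0<T_1<\cdots$. Frame $r$ occupies $(T_r,T_{r+1}]$. The *digits* of an event $s_j$ in this interval are the base-$M$ digits of

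$$u_j=\frac{T_{r+1}-s_j}{T_{r+1}-T_r}\in[0,1).$$

**Algorithm 1.**

1. At time $T_r$, the sampler selects, among the events in $[0,T_r]$, the one with the fewest digits sent. Ties go to the earliest event. Its next digit is the message of frame $r$. If no event has occurred, the message is zero.
2. The first packet of frame $r$ contains $N(T_r)$. At the end of the frame, the monitor therefore knows which frame contains each event in $[0,T_r]$. It also knows which event was selected.
3. The monitor keeps an upper bound $\hat s_j(t)$ on $s_j$, using the frames completed by time $t$. The bound is infinite until the event is reported. Once $h\ge0$ digits of a reported event in frame $r$ are known, it is
$$T_{r+1}-(T_{r+1}-T_r)\,M^{-h}\lfloor M^hu_j\rfloor.$$
4. The monitor outputs $\hat N(t)=\#\{j:\hat s_j(t+L)\le t\}$.

Each $\hat s_j$ is nonincreasing. Hence $\hat N$ is nondecreasing, integer-valued and at most $N$, like the real-time reconstruction in [1].

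### C. The Average Distortion of the Algorithm

In this subsection, $C$ denotes constants that depend only on $\varepsilon$. For $u>0$, let $r(u)$ be the index of the frame containing $u$, and put $V(u)=T_{r(u)+2}-T_{r(u)}$.

**Lemma 4.** For every path of $N$, all $u>0$ and $x\ge0$, and all integers $j\ge0$ and $k\ge1$,

$$\Pr\{T_{r(u)+1+j}>u+x\mid N\}\le CM^{j/k}e^{-\theta_kx}, \tag{6}$$

$$\mathbb E[e^{\theta_1V(u)/2}\mid N]\le C. \tag{7}$$

*Proof.* Fix the path. Each frame satisfies (5) conditionally on the earlier frames. Since the boundaries are at least one unit apart,

$$\mathbb E\,e^{\theta_1(T_{r(u)+1}-u)}\le M\,\mathbb E\sum_{r:T_r<u}e^{-\theta_1(u-T_r)}\le\frac M{1-e^{-\theta_1}}.$$

The index $r(u)+1$ is a stopping time, and $\theta_k\le\theta_1$. Applying (5) to the next $j$ frames and using Markov's inequality gives (6).

On $\{r(u)=r\}$ we have $V(u)/2\le(T_{r+2}-T_r)-(u-T_r)/2$. The same summation bounds the left side of (7) by $M^2/(1-e^{-\theta_1/2})$. $\blacksquare$

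Write $\Pr_t$ and $\mathbb E_t$ for the law in which a tagged event at time $t$ is added to the Poisson process. Let $h^*$ be the number of its digits delivered by time $t+L$. For $\eta\in(0,1)$, put

$$G_\eta=G\big(\rho/\eta,\ (1-\eta)L\big).$$

**Lemma 5.** For all $t>0$ and $\eta\in(0,1)$, we have $\mathbb E_tM^{-h^*}\le C\exp(-(1-\varepsilon)^2G_\eta)$.

*Proof.* Define

$$b_k=\ln(1+\eta\theta_k/\rho),\qquad G'=\inf_k\{(k-1)b_k+(1-\eta)\theta_kL\}.$$

Concavity of the logarithm gives $G'\ge(1-\varepsilon)G_\eta$. It therefore suffices to prove the bound $Ce^{-(1-\varepsilon)G'}$, and we may assume $G'\ge1$. Set

$$H=\Big\lfloor\frac{(1-\varepsilon)G'}{\ln M}\Big\rfloor,\qquad m_1=\lceil4G'/\varepsilon\rceil.$$

Letting $k\to\infty$ shows that $G'\le\eta(1-\varepsilon)/(e\rho)$. By (1), this implies $m_1\eta\theta_{m_1}/\rho\ge(1-\varepsilon/4)G'$. Monotonicity of the logarithm and $\ln(1+x)\ge x-x^2/2$ then give $m_1b_{m_1}\ge(1-\varepsilon/2)G'$. Since $m_1\le5G'/\varepsilon$,

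$$b_{m_1}-\frac{H\ln M}{m_1}\ge\frac{\varepsilon^2}{10}. \tag{8}$$

Suppose that $h^*<h$, where $1\le h\le H$. Let $T_{r_0}$ be the last boundary before $t$ at which every event so far has at least $h$ digits delivered. Such a boundary exists, because $T_0$ qualifies. Let $u\le t$ be the first event after $T_{r_0}$, and let $m$ be the number of events in $[u,t+L]$.

Consider a frame $r>r(u)$ with $T_r\le t+L$. At its start, some event has fewer than $h$ digits. If $T_r<t$, this follows from the choice of $r_0$. Otherwise the tagged event is such an event. The frame therefore carries one of the first $h$ digits of one of the $m$ events. There are at most $mh$ such frames, so

$$T_{r(u)+1+mh}>t+L. \tag{9}$$

We take a union bound over the identity of $u$. Let it be the $i$th predecessor of the tagged event, at distance $x_i$, with $x_0=0$ and with $x_i=\infty$ if there is no such event. Let there be $l$ events in $(t,t+L]$, so that $m=i+l+1$. The past and future of the source are independent, and

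$$\mathbb E_te^{-\theta_kx_i}\le(1+\theta_k/\rho)^{-i}\le e^{-ib_k},\qquad e^{-\rho L}\frac{(\rho L)^l}{l!}\,e^{-\eta\theta_kL}\le e^{-lb_k}.$$

The second inequality is $e^{-y}y^l/l!\le1$ with $y=(\rho+\eta\theta_k)L$.

Apply (6) to (9) with $k=k(m)=\min(m,m_1)$. There are $m$ pairs $(i,l)$ for each $m$. Using (8),

$$\begin{aligned}
M^{-h}\Pr\nolimits_t\{h^*<h\}&\le C\sum_{m\ge1}m\,M^{H(m-k)/k}\,e^{-(m-1)b_k-(1-\eta)\theta_kL}\\
&\le Ce^{-G'}\sum_{m\ge1}m\,e^{-\varepsilon^2(m-m_1)^+/10}\\
&\le C(G')^2e^{-G'}.
\end{aligned}$$

Consequently,

$$\mathbb E_tM^{-h^*}\le M^{-H}+\sum_{h=1}^HM^{1-h}\Pr\nolimits_t\{h^*<h\}\le Me^{-(1-\varepsilon)G'}+C(G')^3e^{-G'},$$

which is at most $Ce^{-(1-\varepsilon)G'}$. $\blacksquare$

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that Algorithm 1 achieves

$$\Theta\le C_\varepsilon\,\rho\,\exp\big(-(1-\varepsilon)^3G_\eta\big) \tag{10}$$

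for all $\rho>0$, $L\ge0$ and $\eta\in(0,1)$. Its sampler does not depend on $\rho$, $L$ or $\eta$.

*Proof.* Event $j$ contributes one to $N-\hat N$ from time $s_j$ until it is counted by $\hat N$. Call this duration $\Delta_j$. For the tagged event,

$$\Delta\le V(t)M^{-h^*}.$$

Indeed, if $h^*\ge1$, the digits delivered by $t+L$ locate the event within this distance. If $h^*=0$, the event is reported, and hence counted, by time $T_{r(t)+2}$.

By Hölder's inequality, (7) and Lemma 5,

$$\mathbb E_t\Delta\le\big(\mathbb E_tV(t)^{1/\varepsilon}\big)^\varepsilon\big(\mathbb E_tM^{-h^*}\big)^{1-\varepsilon}\le Ce^{-(1-\varepsilon)^3G_\eta}.$$

The Mecke formula for Poisson processes [14, Ch. 4] gives

$$\mathbb E\int_0^T(N-\hat N)\,dt\le\mathbb E\sum_{s_j\le T}\Delta_j=\rho\int_0^T\mathbb E_t\Delta\,dt.$$

Dividing by $T$ proves (10). $\blacksquare$

## V. The Tradeoff at Light Load

**Theorem 3.** Let $\rho\to0$ and $L=L(\rho)\to\infty$. Then $G\to\infty$ and

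$$\big(\tfrac12-o(1)\big)G\le\ln\frac{\rho}{\Theta^*}\le(1+o(1))G.$$

If, in addition, $\rho^2L\to0$ or $\rho^2L\to\infty$, then

$$\Theta^*=\rho\,e^{-(1+o(1))G}.$$

In particular, the formulas in Table I hold.

*Proof.* Appendix B shows that $G\to\infty$, so the prefactors $c/(G+2)^9$ and $C_\varepsilon$ in (4) and (10) are $e^{o(G)}$. Concavity of the logarithm gives $G_{1/2}\ge G/2$. The first assertion follows by letting $\varepsilon\downarrow0$ after the limit in $\rho$. Appendix B also shows that $\sup_\eta G_\eta\sim G$ under either additional condition, and it evaluates $G$ in the four regimes. $\blacksquare$

The second regime has a simple form. With $L=\ell\ln(1/\rho)$,

$$\Theta^*=\rho^{\min_m(m+\ell\gamma_m)+o(1)}.$$

Thus every power of $\rho$ is attainable with logarithmic lag. For $x>1$, the least coefficient that gives distortion $\rho^{x+o(1)}$ is $\ell=\max_m(x-m)/\gamma_m$. Table II evaluates this formula. Its last row shows how an analysis of isolated events would underestimate the lag.

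**Table II. The lag needed for distortion $\rho^{x+o(1)}$**

| $x$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Least $\ell$ | 4 | 8 | 13.5 | 28.44 | 74.65 |
| Dominant burst size $m$ | 1 | 1 | 2 | 3 | 5 |
| Value from $m=1$ alone | 4 | 8 | 12 | 20 | 36 |

By comparison, uniform sampling with a fixed interval $b$ has distortion at least $\rho be^{-\rho b}/4$ under any interpolation. An event that is alone in its interval remains uniformly distributed there, given all the packets, and contributes a mean area of at least $b/4$. The improvement therefore requires designing the sampler together with the interpolation rule.

## VI. Conclusion

We have bounded how far interpolation can improve the reconstruction of a Poisson process from count-only packets. For $\rho\le1$, the distortion stays bounded away from zero over all finite lags, as the discussion in [1] suggests. With acknowledgements and a shared seed, however, the light-load floor is exponentially small in $1/\rho$. The approach to that floor is governed by increasingly large bursts of events.

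When $\rho^2L$ stays bounded away from zero and infinity, we have determined the exponent only within a factor of two. The exact tradeoff without acknowledgements is also left open, although Theorem 1 applies to that case.

## Appendix A: The Proof of Lemma 3

After its first packet, a frame consists of blocks of $n$ packets. In each block, every message has a codeword $w\in[0,\infty)^n$. The sampler generates packet $i$ a time $w_i$ after the preceding departure. The monitor observes the interdeparture times $y_i=w_i+S_i$, where $S_i$ is the service time.

At the end of the block, the monitor discards every message whose codeword violates $w_i\le y_i$ for some $i$. The true message is never discarded. The frame ends when one message remains, and the acknowledgements let the sampler recognize this moment. It remains to choose the codewords.

*1) One block.* For $\alpha\in[0,1]$, put

$$\nu=\frac1{1+\alpha},\qquad q=(1+\alpha)^{-1/\alpha},\qquad E_0(\alpha)=\alpha q\nu,$$

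with $q=1/e$ at $\alpha=0$. Then $q\in[1/e,1/2]$, $q\nu\in[1/4,1/e]$ and $E_0(1/m)=\gamma_m$. The derivative

$$E_0'(\alpha)=q\nu\cdot\frac{\ln(1+\alpha)}{\alpha}$$

is a product of two positive decreasing functions. Hence $E_0$ is concave, $0<E_0'\le1$ and $E_0\le1/4$.

As in [5], we use a waiting time with an atom at zero and an exponential tail:

$$\Pr\{w=0\}=q,\qquad\Pr\{w>x\}=(1-q)e^{-q\nu x}.$$

Direct integration gives

$$\mathbb E\big[e^{\nu w}\mathbf 1\{w\le y\}\big]=qe^{\nu(1-q)y},\qquad y\ge0. \tag{11}$$

The mean $\bar w$ lies in $[1.3,2.6]$, and the variance is at most 32. Put $W=n\bar w-8\sqrt n$. Let $Q_\alpha$ be the law of $n$ independent copies conditioned on

$$W\le\sum_iw_i\le W+16\sqrt n.$$

By Chebyshev's inequality, this event has probability at least $1/2$. We take $n$ large enough that $n\le W$ and $W+16\sqrt n\le3n$ for all $\alpha$. The seed supplies independent codewords with law $Q_\alpha$, afresh for each block and message.

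Let $D=\sum_iy_i$ be the duration of the block. By (11), given $y$, a wrong message survives with probability at most $2e^{-\nu W}q^ne^{\nu(1-q)D}$. This probability is therefore at most $e^{-g}$, where

$$g=\big(n\ln(1/q)+\nu W-\nu(1-q)D-\ln2\big)^+\le4n.$$

Now use $q^\alpha=\nu$, $\alpha\nu=1-\nu\le1/2$ and $\mathbb Ee^{(1-\nu)S_i}=1/\nu$. They give

$$\mathbb E\,e^{E_0(\alpha)D-\alpha g}\le2\nu^n\,\mathbb E\,e^{(1-\nu)(D-W)}\le2e^{8\sqrt n}. \tag{12}$$

We also have

$$D\ge n,\qquad\mathbb Ee^{D/2}\le e^{3n/2}2^n. \tag{13}$$

*2) Adapting the parameter.* Inequality (12) concerns only the parameter used in the block. To serve all parameters together, we use the regularized-leader rule of online optimization [15], in the spirit of Blackwell approachability [16].

For the analysis, let the blocks continue indefinitely. Let $U_r$ and $\Gamma_r$ be the sums of $D$ and $g$ over the first $r$ blocks. Both ends know these quantities. Define

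$$\Phi_r(\sigma)=E_0(\sigma)U_r-\sigma\Gamma_r-\frac{n^2\sigma^2}2,\qquad\Psi_r=\max_{0\le\sigma\le1}\Phi_r(\sigma).$$

Block $r+1$ uses the maximizer as its parameter $\alpha$. Strong concavity gives

$$\Phi_r(\sigma)\le\Psi_r-\frac{n^2(\sigma-\alpha)^2}{2}.$$

If this block has $D\le9n$, the function $\sigma\mapsto E_0(\sigma)D-\sigma g$ is $9n$-Lipschitz. In that case,

$$\Psi_{r+1}-\Psi_r\le E_0(\alpha)D-\alpha g+81/2.$$

In every case $\Psi_{r+1}-\Psi_r\le D/4$, and (13) gives

$$\mathbb E\big[e^{D/4}\mathbf 1\{D>9n\}\big]\le e^{-9n/4}e^{3n/2}2^n\le1.$$

By (12), the conditional mean of $e^{\Psi_{r+1}-\Psi_r}$ is thus at most $2e^{41+8\sqrt n}+1$. For large $n$, this is at most $e^{9\sqrt n}$. Since $\Psi_0=0$,

$$\mathbb Ee^{\Psi_r}\le e^{9r\sqrt n}. \tag{14}$$

*3) The duration of a frame.* Fix $\delta>0$, and take $n$ large enough that also $\delta n\ge9\sqrt n+1$. Let $R$ be the number of blocks needed. Condition on the true codewords and the service times. For any $\sigma\in[0,1]$, the conditional probability of $R>r$ is at most

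$$\min\{1,Me^{-\Gamma_r}\}\le M^\sigma e^{-\sigma\Gamma_r}.$$

Suppose that $\theta=E_0(\sigma)-\delta\ge0$. Since $U_r\ge nr$,

$$\theta U_r-\sigma\Gamma_r\le\Psi_r+n^2/2-\delta nr.$$

With (14), this yields

$$\mathbb E\big[e^{\theta U_r}\mathbf 1\{R>r\}\big]\le M^\sigma e^{n^2/2-r}.$$

In particular, $R$ is finite almost surely. Sum over $r$, bound the last block by (13), and include a factor $4/3$ for the first packet. We obtain

$$\mathbb E\,e^{(E_0(\sigma)-\delta)\zeta}\le AM^\sigma, \tag{15}$$

where $A\ge1$ depends on $\delta$ but not on $M$, $\sigma$ or the message.

*4) Removing the constant.* Put $\kappa=\varepsilon/3$, and choose $m_0$ with $m_0\gamma_{m_0}\ge(1-\kappa)/e$. Take $\delta=\kappa\gamma_{m_0}$ and $M\ge\max\{2,A^{m_0/\kappa}\}$. For $m\le m_0$, (15) with $\sigma=1/m$ gives

$$\mathbb Ee^{(1-\kappa)\gamma_m\zeta}\le M^{(1+\kappa)/m}.$$

Jensen's inequality with the power $1-\kappa$ then gives $\mathbb Ee^{(1-\kappa)^2\gamma_m\zeta}\le M^{1/m}$.

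For $m>m_0$, apply Jensen's inequality with the power $m_0/m$ to the bound for $m_0$, and use $m_0\gamma_{m_0}/m\ge(1-\kappa)\gamma_m$. Since $(1-\kappa)^3\ge1-\varepsilon$, inequality (5) holds for every $m$. $\blacksquare$

## Appendix B: The Calculation of the Exponent in Theorem 3

The function $x\mapsto x\ln(1+c/x)$ is increasing for $c>0$. By (1), for $m\ge m_0\ge2$ and $0<\eta\le1$,

$$(m-1)\ln\Big(1+\frac{\eta\gamma_m}\rho\Big)\ge\frac{m_0}2\ln\Big(1+\frac\eta{4m_0\rho}\Big). \tag{16}$$

*1) The first two rows of Table I.* Taking $m_0=2$ gives

$$\min\{L/4,\ \ln(1+1/(8\rho))\}\le G\le L/4.$$

Hence $G\to\infty$, and $G=L/4$ eventually when $L=o(\ln(1/\rho))$.

If $L\sim\ell\ln(1/\rho)$, fix $m_0>\max\{2,\ell/2\}$. By (16), all terms with $m\ge m_0$ eventually exceed $f(1)$. For each remaining $m$, we have $f(m)/\ln(1/\rho)\to m-1+\ell\gamma_m$.

*2) The third row.* Put $\Lambda=\frac12\ln(1/(\rho^2L))$ and $m_*=\sqrt{L/(e\Lambda)}$. Both tend to infinity, and $\ln(1/(\rho m_*))\sim\Lambda$. Uniformly for $x=m/m_*\in[1/4,5]$,

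$$f(m)\sim(x+1/x)\,m_*\Lambda.$$

For $m<m_*/4$, we have $f(m)\ge L/m_*=e\,m_*\Lambda$. For $m>5m_*$, (16) gives $f(m)\ge(5/2-o(1))m_*\Lambda$. Therefore $G\sim2m_*\Lambda$, which is the stated value.

*3) Agreement of the bounds when $\rho^2L\to0$.* Taking $m=\lceil\delta/\rho\rceil$ gives

$$\rho G\le\delta\ln\Big(1+\frac1{e\delta}\Big)+\frac{\rho^2L}{e\delta}.$$

As $\delta>0$ is arbitrary, $\rho G\to0$.

Fix $\eta\in(0,1)$. Choose $\delta$ so that $\ln(1+\eta x)\ge(1-\eta)\ln(1+x)$ for all $x\ge1/(4\delta)$. For $m<\delta/\rho$, the $m$th term defining $G_\eta$ is then at least $(1-\eta)f(m)$. For $m\ge\delta/\rho$, (16) bounds it below by a fixed positive multiple of $1/\rho$, which eventually exceeds $G$. Thus $(1-\eta)G\le G_\eta\le G$ eventually. Now let $\eta\downarrow0$.

*4) Agreement of the bounds when $\rho^2L\to\infty$, and the last row.* Fix $\eta\in(0,1)$ and $K>1$. For $m\le K/\rho$,

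$$(1-\eta)\gamma_mL\ge\frac{(1-\eta)\rho L}{4K},$$

which eventually exceeds $1/\rho$. For $m>K/\rho$, (1) gives

$$(m-1)\ln\Big(1+\frac{\eta\gamma_m}\rho\Big)\ge\frac\eta{e\rho}\Big(1-\frac{2\rho}K\Big)\Big(1-\frac1K\Big).$$

Since $G_\eta\le G\le1/(e\rho)$, letting $K\to\infty$ and $\eta\uparrow1$ shows that $\sup_\eta G_\eta\sim G\sim1/(e\rho)$. $\blacksquare$
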